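\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\def\R{\mathbb R}
\def\F{\mathcal F}

\title{A Short Convergence Analysis of the\\ Accelerated Dinkelbach Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated Dinkelbach method of Chen, Zheng and Xia (2025) solves a fractional program with one subproblem per iterate. Their main theorem states that it converges globally and, for a smooth parametric function $g$, has average order at least $\sqrt5$, with a classification of the possible rates. We give a short, self-contained proof of the whole statement. Written in terms of a single ratio, the accelerated step satisfies a two-sided bound that gives global convergence at once. Its error is an explicit multiple of a Taylor remainder of $(\alpha-\alpha^*)/g(\alpha)$, and this identity determines both the signs and the sizes of the errors. The argument uses three derivatives in the nondegenerate case and four otherwise. It also shows that the orders $1+\sqrt2$, $\sqrt5$ and $\sqrt[3]{12}$ are exact.
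\end{abstract}

\noindent\textbf{Keywords:} Fractional programming, Dinkelbach method, Rational interpolation, Order of convergence

\section{Introduction}

We consider the fractional program
\begin{equation}\tag{FP}
\alpha^*=\min_{x\in\F}\frac{f_1(x)}{f_2(x)},
\end{equation}
in which $\F\subset\R^n$ is nonempty and compact, $f_1$ and $f_2$ are continuous, and $f_2>0$ on $\F$. Since the work of Dinkelbach \cite{Din}, a standard way to solve it has been to find the zero of
\[
g(\alpha)=\max_{x\in\F}\{-f_1(x)+\alpha f_2(x)\}.
\]
This function is convex, being a maximum of affine functions, and $g(\alpha^*)=0$ by the definition of $\alpha^*$.

\subsection{Preliminaries}

Replacing $f_1$ by $f_1-\alpha^*f_2$ translates $g$ and all the iterations below. \emph{We therefore assume $\alpha^*=0$}, so that each iterate equals its own error.

\medskip\noindent\textbf{Notation.}
An evaluation of $g(\alpha)$ returns a maximizer $x_\alpha$, and any maximizer is allowed. Put
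\[
s(\alpha)=f_2(x_\alpha),\qquad N(\alpha)=\alpha-\frac{g(\alpha)}{s(\alpha)},\qquad
m=\min_\F f_2,\qquad M=\max_\F f_2,\qquad q=1-\frac mM .
\]
Thus $0\le q<1$. For any function $h$, let $\delta h(\alpha,\beta)=(h(\alpha)-h(\beta))/(\alpha-\beta)$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$.

The \emph{average order} of a sequence of nonzero numbers $\alpha_k\to0$ is
\[
\liminf_{k\to\infty}\bigl|\log|\alpha_k|\bigr|^{1/k}.
\]
It is the lower limit of the geometric means of the one-step orders $\log|\alpha_{k+1}|/\log|\alpha_k|$. In particular, if $|\alpha_{k+1}|\asymp|\alpha_k|^{p_k}$ with exponents $p_k$ of period $L$, then the average order is $(p_1\cdots p_L)^{1/L}$.

We need the following standard facts.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(a)] If $\alpha<\beta$, then $m\le s(\alpha)\le\delta g(\alpha,\beta)\le s(\beta)\le M$. In particular, $g(\alpha)$ has the sign of $\alpha$.
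\item[(b)] $N(\alpha)\ge0$ for all $\alpha$, and $N(\alpha)\le q\alpha$ for $\alpha\ge0$.
\item[(c)] If $g$ is $C^2$ on an open interval containing $0$ and $\alpha$, then $s(\alpha)=g'(\alpha)$ and $N(\alpha)=g''(\eta)\alpha^2/(2g'(\alpha))$ for some $\eta$ between $0$ and $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Using $x_\alpha$ as a candidate in the definition of $g(\beta)$ gives $g(\beta)\ge g(\alpha)+s(\alpha)(\beta-\alpha)$ for all $\alpha,\beta$. This proves (a) and shows that $s=g'$ wherever $g$ is differentiable. Taking $\beta=0$ gives $N(\alpha)\ge0$. For $\alpha\ge0$ we have $g(\alpha)\ge m\alpha$, which completes (b). The formula in (c) is Taylor's formula for $g(0)=0$ about $\alpha$.
\end{proof}

\subsection{Overview of Dinkelbach method}

Dinkelbach's iteration is Newton's method, $\alpha_{k+1}=N(\alpha_k)$. It converges superlinearly \cite{Sch}, and Lemma~\ref{lem:basic} gives quadratic convergence when $g\in C^2$. The interval method of Pardalos and Phillips \cite{PP} adds lower bounds obtained from secants. Dadush et al.\ \cite{DKNV} use look-ahead steps to improve the iteration count on combinatorial problems.

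\subsection{Overview of the accelerated methods}

Chen, Zheng and Xia \cite{CZX} accelerate both the interval method and the classical one. Their main algorithm safeguards a two-point step of Fern\'andez-Torres \cite{FT}. They prove its global convergence \cite[Theorem 3.7]{CZX} and classify its rates \cite[Theorem 3.14]{CZX} by the sign of
\[
\chi=3g''(\alpha^*)^2-2g'(\alpha^*)g'''(\alpha^*).
\]
We know of no other proof of these results.

The two-point step is a confluent case of root finding by linear fractional interpolation; see Jarratt and Nudds \cite{JN} and Kahan \cite{Kah}. Treating such steps through divided differences of $1/g$ is a classical idea, developed by Larkin \cite{Lar}. Our identity \eqref{eq:identity} is an error formula of that kind. What is new is its use to shorten the analysis of the safeguarded algorithm.

\subsection{Our contributions}

We prove Theorems 3.7 and 3.14 of \cite{CZX} in full, using only elementary calculus.
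\begin{itemize}
\item The global proof in \cite{CZX} makes separate estimates for four positions of three consecutive iterates, followed by an induction over the update rules. Here one estimate (Lemma~\ref{lem:step}) covers all positions.
\item The rate proof in \cite{CZX} takes an expansion and the order $1+\sqrt2$ from \cite{FT}. For $\chi=0$ it also uses a two-variable Taylor expansion of unspecified order. Here the expansions are replaced by one exact identity (Lemma~\ref{lem:error}), which follows from the quotient rule. No convergence theorem is imported.
\item The identity gives lower bounds on the errors as well. Hence the orders for $\chi\ne0$ are exact.
\end{itemize}
From \cite{CZX} we retain the plan of comparing each step with Newton's step, the tracking of signs, and the recurrence for the exponents when $\chi=0$.

\subsection{Organization}

Section~\ref{sec:interval} briefly treats the interval method and is not used afterwards. Section~\ref{sec:main} proves the main results, and Section~\ref{sec:conclusion} concludes.

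\section{Accelerated interval Dinkelbach method}\label{sec:interval}

For completeness we condense the argument of \cite[Theorems 2.2--2.4]{CZX}. Starting from $\gamma_0<0<\alpha_0$, the method repeats
\[
\boxed{\ \gamma_{k+1}=\gamma_k-\frac{g(\gamma_k)}{\delta g(\gamma_k,\alpha_k)},\qquad
\alpha_{k+1}=\min\{N(\alpha_k),N(\gamma_{k+1})\}\ }
\]
and stops if an endpoint reaches the root.

\begin{theorem}
In an infinite run, $\gamma_k\uparrow0$ and $\alpha_k\downarrow0$. If $g\in C^2[\gamma_0,\alpha_0]$, then $\gamma_{k+1}=O(|\gamma_k|^3)$ and $\alpha_{k+1}=o(\alpha_k^2)$.
\end{theorem}

\begin{proof}
The chord over $[\gamma_k,\alpha_k]$ lies above $g$, so its zero $\gamma_{k+1}$ is at most $0$. Lemma~\ref{lem:basic} now gives $q\gamma_k\le\gamma_{k+1}\le0\le\alpha_{k+1}\le q\alpha_k$, which proves convergence.

In the smooth case let $\lambda=\max_{[\gamma_0,\alpha_0]}g''/(2m)$. The height of the chord at $0$ is $\delta g(\gamma_k,\alpha_k)|\gamma_{k+1}|$. By the remainder formula for linear interpolation, it also equals $\frac12g''(\eta)|\gamma_k|\alpha_k$ for some $\eta\in(\gamma_k,\alpha_k)$. Hence $|\gamma_{k+1}|\le\lambda|\gamma_k|\alpha_k$. For $k\ge1$ we also have $\alpha_k\le N(\gamma_k)\le\lambda\gamma_k^2$. Therefore $|\gamma_{k+1}|\le\lambda^2|\gamma_k|^3$ and $\alpha_{k+1}\le\lambda^3\gamma_k^2\alpha_k^2$.
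\end{proof}

\section{Accelerated Dinkelbach method}\label{sec:main}

\subsection{Motivation}

Newton's step is exact for linear $g$, that is, when $u(\alpha)=\alpha/g(\alpha)$ is constant. The accelerated step is exact for linear fractional $g$, that is, when $u$ is affine. This suggests measuring its error by $u''$. As we shall see, $u''(0)$ is a positive multiple of $\chi$.

\subsection{The algorithm}

We state \cite[Algorithm 3.1]{CZX} with tolerance zero, since a positive tolerance only truncates the run.

\begin{algo}\label{alg}
Fix $\rho>1$ and $x\in\F$. Set $\alpha_{-1}=f_1(x)/f_2(x)$, $\alpha_0=N(\alpha_{-1})$ and $k=0$. While $g(\alpha_k)\ne0$, perform the following \emph{pass}, in which
\[
a=\alpha_k,\qquad b=\alpha_{k-1},\qquad X=g(a)\bigl(g(a)-g(b)\bigr),\qquad Y=g(b)s(a)(a-b).
\]
\begin{enumerate}
\item If $Y\le\rho X$, take the accelerated step
\begin{equation}\label{eq:step}
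\boxed{\ \alpha_{k+1}=a-\frac{X(a-b)}{X-Y}.\ }
\end{equation}
Otherwise take $\alpha_{k+1}=N(a)$.
\item If $g(\alpha_{k+1})\ge0$, increase $k$ by $1$. Otherwise take the correction step
\begin{equation}\label{eq:corr}
\alpha_{k+2}=\min\{N(\alpha_{k+1}),N(\alpha_k)\}
\end{equation}
and increase $k$ by $2$.
\end{enumerate}
\end{algo}

Call a pass \emph{admissible} if $a>0$ and $b\notin[0,a]$. In such a pass $Y<0$, and we define
\begin{equation}\label{eq:r}
t=\frac{g(a)}{g(b)},\qquad r=\frac XY=t\,\frac{\delta g(a,b)}{s(a)}.
\end{equation}
The test $Y\le\rho X$ then reads $r\le1/\rho$. When it holds, $1-r\ge1-1/\rho>0$, so \eqref{eq:step} is well defined and equals $a-r(b-a)/(1-r)$. Since $r(b-a)=(1-t)g(a)/s(a)$, the step has the two forms
\begin{equation}\label{eq:forms}
\alpha_{k+1}=\frac{a-rb}{1-r}=a-\frac{g(a)}{s(a)}\cdot\frac{1-t}{1-r}.
\end{equation}

\subsection{Global Convergence}

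No differentiability is assumed in this subsection. Lemma~\ref{lem:step} reads one bound from each form in \eqref{eq:forms}, and Theorem~\ref{thm:global} iterates the two bounds.

\begin{lemma}\label{lem:step}
Every admissible pass satisfies
\[
-Ka\le\alpha_{k+1}\le N(a),\qquad\text{where } K=\frac{\rho}{\rho-1}\cdot\frac Mm .
\]
\end{lemma}

\begin{proof}
Only the accelerated step needs proof. By Lemma~\ref{lem:basic}(a), the numbers $t$ and $\delta g(a,b)-s(a)$ are both nonnegative if $b>a$ and both nonpositive if $b<0$. So $t\le r<1$, and the second form in \eqref{eq:forms} gives $\alpha_{k+1}\le N(a)$. Next, $g(a)/s(a)\le a$ because $N(a)\ge0$. Hence
\[
0<rb=\frac{g(a)}{s(a)}\cdot\frac{\delta g(a,b)}{\delta g(0,b)}\le\frac Mm\,a,
\]
and the first form gives $\alpha_{k+1}\ge-rb/(1-r)\ge-Ka$.
\end{proof}

\begin{theorem}\label{thm:global}
For every starting point and every $\rho>1$, all passes of Algorithm~\ref{alg} are admissible. The algorithm either stops at $\alpha^*$ or generates a sequence converging to $\alpha^*$.
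\end{theorem}

\begin{proof}
Since $\alpha_{-1}\ge0$ and $0\le\alpha_0\le q\alpha_{-1}$, the first pass, if there is one, is admissible. By Lemma~\ref{lem:step} and \eqref{eq:corr}, an admissible pass ends at a point of $[0,N(a)]\subset[0,qa]$. The iterate preceding that point is either $a$ or negative. So the algorithm stops at $0$, or the next pass is again admissible. Thus $a$ is multiplied by at most $q$ in each pass, and the iterates produced in a pass lie in $[-Ka,a]$.
\end{proof}

\begin{remark}
In \cite{CZX} the denominator in the formula for $\alpha_0$ is printed as the value of $f_2$ at the starting point, and the analysis treats it as $s(\alpha_{-1})$. Our results hold under either reading, because any $\alpha_0<\alpha_{-1}$ may be used when $\alpha_{-1}>0$. If $\alpha_0>0$, the first pass is admissible. If $\alpha_0<0$, then $Y<0<X$, so the first pass is well defined. It ends with a nonnegative iterate preceded by a negative one, and the proofs apply from then on.
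\end{remark}

\subsection{Asymptotic Convergence Rate Analysis}

Lemma~\ref{lem:error} computes the error of the accelerated step, and Theorem~\ref{thm:rates} deduces the rates. Both use the following hypothesis.

\begin{assumption}\label{ass}
The run is infinite, and $g$ is $C^3$ near $\alpha^*$. If $\chi=0$, then $g$ is $C^4$ near $\alpha^*$.
\end{assumption}

This asks no more than \cite{CZX}, whose proof uses at least four derivatives on an interval around $\alpha^*$.

In an infinite run no iterate is zero. For large $k$, a positive $\alpha_k$ begins an admissible pass. A negative $\alpha_k$ has two positive neighbours and is followed by the correction \eqref{eq:corr}. By Lemma~\ref{lem:step} and \eqref{eq:corr}, every kind of step satisfies $\alpha_k\le N(\alpha_{k-1})$. Lemma~\ref{lem:basic}(c) therefore gives
\begin{equation}\label{eq:quad}
\alpha_k=O(\alpha_{k-1}^2)\qquad\text{whenever }\alpha_k>0.
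\end{equation}

Let $\varphi(\alpha)=g(\alpha)/\alpha=\int_0^1g'(\tau\alpha)\,d\tau$, where the integral also defines $\varphi(0)$, and put $u=1/\varphi$. Near $0$ we have $\varphi\ge m$, so $u$ is $C^2$, and it is $C^3$ if $g$ is $C^4$. Since $\varphi^{(j)}(0)=g^{(j+1)}(0)/(j+1)$ for $j\le2$,
\begin{equation}\label{eq:chi}
u''(0)=\frac{2\varphi'(0)^2-\varphi(0)\varphi''(0)}{\varphi(0)^3}=\frac{\chi}{6g'(0)^3}.
\end{equation}

\begin{lemma}\label{lem:error}
Under Assumption~\ref{ass}, for all large $k$ with $\alpha_k>0$ the accelerated step is taken, and
\begin{equation}\label{eq:error}
\alpha_{k+1}=\Bigl(\frac{g'(0)}2+o(1)\Bigr)\,u''(\xi_k)\,\alpha_k^2\,\alpha_{k-1}
\qquad\text{for some }\xi_k\text{ with }|\xi_k|\le|\alpha_{k-1}|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:quad}, $a/b\to0$. Hence $|r|\le(M/m)^2|a/b|\to0$, and the test $r\le1/\rho$ eventually holds. The quotient rule for $u(\alpha)=\alpha/g(\alpha)$, together with \eqref{eq:r}, gives
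\[
u'(a)=\frac1{g(a)}-\frac{g'(a)}{g(a)^2}\,a,\qquad
\delta u(a,b)=\frac1{g(a)}-\frac{b\,\delta g(a,b)}{g(a)g(b)}=\frac1{g(a)}-\frac{g'(a)}{g(a)^2}\,rb.
\]
Thus $\delta u(a,b)-u'(a)=g'(a)(a-rb)/g(a)^2$. By Taylor's formula, the left side equals $\frac12u''(\xi_k)(b-a)$ for some $\xi_k$ between $a$ and $b$. The first form in \eqref{eq:forms} now yields
\begin{equation}\label{eq:identity}
\boxed{\ \alpha_{k+1}=\frac{g(a)^2\,(b-a)}{2g'(a)\,(1-r)}\;u''(\xi_k).\ }
\end{equation}
This gives \eqref{eq:error}, because $g(a)/a$ and $g'(a)$ tend to $g'(0)$, while $a/b$ and $r$ tend to $0$.
\end{proof}

\begin{theorem}\label{thm:rates}
Under Assumption~\ref{ass}, the average order of Algorithm~\ref{alg} is at least $\sqrt5$. More precisely:
\begin{itemize}
\item[(i)] If $\chi\ne0$, then $|\alpha_{k+1}-\alpha^*|\asymp|\alpha_k-\alpha^*|^{p_k}$, where the exponents $p_k$ and the signs of $\alpha_k-\alpha^*$ are eventually periodic. One period is described by a row of the following table.
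\begin{center}
\begin{tabular}{ccccc}
\toprule
 & period $L$ & signs & exponents $p_k$ & average order\\
\midrule
$\chi>0$ & $1$ & $+$ & $1+\sqrt2$ & $1+\sqrt2$\\
$\chi>0$ & $2$ & $-,+$ & $2,\ 5/2$ & $\sqrt5$\\
$\chi<0$ & $3$ & $-,+,+$ & $2,\ 5/2,\ 12/5$ & $\sqrt[3]{12}$\\
\bottomrule
\end{tabular}
\end{center}
\item[(ii)] If $\chi=0$, the average order is at least $1+\sqrt3$ when finitely many iterates lie below $\alpha^*$, and at least $\sqrt6$ when infinitely many do.
\end{itemize}
\end{theorem}

\begin{proof}
All indices are taken sufficiently large.

\medskip\noindent\emph{(i) Signs.}
A negative iterate is followed by a positive one. If $\alpha_k>0$, then $\alpha_{k+1}$ has the sign of $\chi\alpha_{k-1}$, by \eqref{eq:chi} and \eqref{eq:error}. For $\chi>0$, the pair $(+,+)$ is therefore followed by $+$ and the pair $(-,+)$ by $-$. The signs are then all positive or alternate. For $\chi<0$, the pair $(-,+)$ is followed by $+$ and the pair $(+,+)$ by $-$. The pattern $-,+,+$ then repeats.

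\medskip\noindent\emph{(i) Exponents.}
We have $g''(0)>0$. Otherwise the nonnegative function $g''$ would have a minimum at $0$, forcing $g'''(0)=0$ and $\chi=0$. So $N(\alpha)\asymp\alpha^2$ by Lemma~\ref{lem:basic}(c). If $\alpha_k<0$, then \eqref{eq:corr} gives $\alpha_{k+1}\asymp\min\{\alpha_k^2,\alpha_{k-1}^2\}$, and $\alpha_k=o(\alpha_{k-1})$ by \eqref{eq:error} at index $k-1$. Using \eqref{eq:error} also for $\alpha_k>0$, we obtain
\begin{equation}\label{eq:sizes}
|\alpha_{k+1}|\asymp
\begin{cases}
\alpha_k^2,&\alpha_k<0,\\
\alpha_k^2\,|\alpha_{k-1}|,&\alpha_k>0.
\end{cases}
\end{equation}
Thus $p_k=2$ at a negative iterate, and $p_k=2+1/p_{k-1}$ at the positive iterates that follow it. This gives $2,\ 5/2,\ 12/5$ and proves the last two rows.

For the first row let $p=1+\sqrt2$, so that $p=2+1/p$, and put $z_k=\log(\alpha_{k+1}/\alpha_k^p)$. Then \eqref{eq:sizes} reads $z_k=-z_{k-1}/p+O(1)$. Since $p>1$, the sequence $z_k$ is bounded, which means $\alpha_{k+1}\asymp\alpha_k^p$.

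\medskip\noindent\emph{(ii)}
Now $u$ is $C^3$ and $u''(0)=0$, so $u''(\xi_k)=O(|\alpha_{k-1}|)$. By \eqref{eq:error}, $\alpha_{k+1}=O(\alpha_k^2\alpha_{k-1}^2)$ when $\alpha_k>0$. Together with \eqref{eq:quad}, this shows that $\alpha_{k+1}=O(\alpha_k^2)$ for either sign of $\alpha_k$. Let $C\ge1$ exceed both implied constants, and put $\ell_k=-\log(C|\alpha_k|)$. Then
\[
\ell_{k+1}\ge2\ell_k>0,\qquad\text{and}\qquad \ell_{k+1}\ge2\ell_k+2\ell_{k-1}\quad\text{if }\alpha_k>0.
\]
Define $F_0=1$, $F_1=2$ and $F_{j+1}=2F_j+2F_{j-1}$. By induction on $j$,
\begin{equation}\label{eq:block}
\ell_{k+j}\ge F_j\,\ell_k\qquad\text{provided that }\alpha_i>0\text{ for }k<i<k+j.
\end{equation}
The same induction gives $F_j\ge2(1+\sqrt3)^{j-1}$, because $1+\sqrt3$ solves $y^2=2y+2$. This settles the case of finitely many negative iterates.

We also have $F_j\ge6^{j/2}$ for $j\ge2$. This holds for $F_2=6$ and $F_3=16$, and it propagates because $2\sqrt6+2>6$. Suppose that infinitely many iterates are negative. Their successive indices differ by at least $2$, so \eqref{eq:block} shows that $\ell_k/6^{k/2}$ is nondecreasing along these indices. At any index in between, \eqref{eq:block} bounds this ratio below by $2/\sqrt6$ times its value at the preceding negative iterate. Hence $\ell_k/6^{k/2}$ is bounded away from zero, and the average order is at least $\sqrt6$.
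\end{proof}

\begin{example}
For $\chi\ne0$, formulas \eqref{eq:chi} and \eqref{eq:error} show that $g(\alpha_{k+1})/(g(\alpha_k)^2g(\alpha_{k-1}))$ tends to $\chi/(12g'(\alpha^*)^4)$ along the indices with $\alpha_k>\alpha^*$. For $g(\alpha)=e^{\alpha/2}+5\alpha-9$, before translation, this limit is about $-1.449\times10^{-4}$. The run with $\rho=1.1$ in \cite[Table 3]{CZX} has $g(\alpha_5)=-2.74\times10^{-22}$ and $g(\alpha_6)=5.25\times10^{-46}$. The limit predicts $g(\alpha_7)\approx1.09\times10^{-116}$, which is the value reported there.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The convergence theory of the accelerated Dinkelbach method reduces to two statements about a single step. The bound $-K\alpha_k\le\alpha_{k+1}\le N(\alpha_k)$ at positive iterates gives global convergence without smoothness. The identity \eqref{eq:identity}, combined with the usual error formula for Newton's step, gives the periods and all five orders. The estimates \eqref{eq:sizes} are two-sided, so the three orders for $\chi\ne0$ cannot be improved without changing the algorithm.

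\end{document}
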